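# Resilient Consensus in Time-Varying Networks Without Timing Assumptions: An Exact Condition and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** LeBlanc, Zhang, Sundaram and Koutsoukos proved that the filtering rule ARC-P withstands $F$ malicious nodes in a fixed digraph exactly when the digraph is $(F+1,F+1)$-robust. We extend the discrete-time theorem to all deterministic protocols in which nodes transmit only their values, and to networks whose links may be down for arbitrarily long periods. The exact condition, *audience robustness*, concerns the digraphs that occur infinitely often, and it records which nodes hear a sender simultaneously. If every digraph that occurs does so infinitely often, the condition is necessary even for such protocols with unlimited memory and full knowledge of the network. If every link that occurs does so infinitely often, it is sufficient for a single protocol that knows only $F$. This protocol sends vectors and agrees exactly in finite time. An infinite-precision encoding turns it into one that sends only values and agrees asymptotically. Without the assumption on links, the condition still gives agreement within any prescribed $\varepsilon>0$. This tolerance cannot be removed: no deterministic protocol reaches asymptotic consensus on all networks that are $(F+1,F+1)$-robust infinitely often, even without adversaries.

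## I. INTRODUCTION

Agents that coordinate over a wireless or sensing network face two difficulties at once. Some of their neighbors may be compromised, and their links come and go on a schedule that they do not know. A consensus protocol for this setting should use only what each agent hears, and it should ask as little as possible of the schedule.

For a fixed network, the basic result is due to LeBlanc, Zhang, Sundaram and Koutsoukos [1, Theorem 3]. Suppose that at most $F$ nodes are *malicious*: they behave arbitrarily, but at each time they show the same value to all their listeners. Then the Adversarial Robust Consensus Protocol (ARC-P, also called W-MSR) achieves resilient asymptotic consensus if and only if the digraph is $(F+1,F+1)$-robust.

Several extensions to time-varying networks are known. It suffices that the digraph be $(F+1,F+1)$-robust at all late times [1], or at infinitely many times with bounded gaps [2]. Saldaña et al. [3] let the nodes remember a window of past values, and require the union of the digraphs in each window to be $(2F+1)$-robust. Wen et al. [4] give a condition called joint robustness as necessary and sufficient for the memoryless W-MSR rule. Yuan and Ishii [5] treat leader-follower consensus over uniformly bounded intervals. Each of these results concerns a particular update rule. They leave open which time-varying networks admit a resilient protocol at all, and whether timing assumptions are needed.

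In this paper we answer both questions for deterministic protocols in discrete time. A protocol is *value-only* if, as in [1], a node transmits nothing but its current value. We define a property of families of digraphs, $F$-audience robustness, which for a single digraph is $(F+1,F+1)$-robustness. Applied to the family of digraphs that occur infinitely often, it gives the following results.

1. **An exact condition (Theorem 1).** If every digraph that occurs does so infinitely often, a value-only protocol for resilient asymptotic consensus exists if and only if the family is $F$-audience-robust. Necessity allows unlimited memory and knowledge of the whole schedule. Sufficiency needs only that every link that occurs does so infinitely often, and it uses one protocol that knows only $F$. With vector messages, agreement is exact after finitely many steps. The value-only version uses infinite precision.
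2. **Arbitrary schedules (Theorem 2).** If links may also disappear forever, the same condition gives agreement within any prescribed $\varepsilon>0$.
3. **A limit for all protocols (Theorem 3).** In that generality, $\varepsilon=0$ is impossible for every deterministic protocol, whatever its messages.
4. **Known phases (Theorem 4).** If the condition holds within each of a sequence of agreed time intervals, a simple variant of ARC-P converges geometrically in the number of intervals. Intervals of length one give the discrete-time sufficiency statement of [1].

For example, let the nodes of a complete network broadcast one at a time, each infinitely often, with $F\ge1$. ARC-P never moves, and the condition of [3] requires $4F+1$ nodes. Our protocols need only $2F+1$ nodes, with no bound on the waiting times.

Several ingredients come from earlier work. Accepting a claim made by $F+1$ neighbors is certified propagation [6]. Flooding an interval appears in the amortized midpoint algorithm [7]. Taking a maximum of flooded minima is the MinMax idea of Charron-Bost and Moran [8], who treat networks without malicious nodes that are rooted with bounded delay. Hop-limited lists are used to flush outdated maxima in [9]. Static networks in which a sender can equivocate between some listeners but not others are studied in [10], [11].

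Theorem 3 is closest to the work of Felber and Rincon Galeana [12], and it uses a form of their patience argument. They rule out *finite-time* stabilization under unbounded delays, in a two-node model where asymptotic consensus remains solvable. We rule out asymptotic consensus itself, which was known to fail for averaging rules [13].

Section II states the model, Section III describes the protocols, and Section IV introduces audience robustness. Section V contains the main results, Section VI works through an example, and Section VII discusses their scope.

## II. PROBLEM FORMULATION

Fix an integer $F\ge0$ and a node set $\mathcal V=\{1,\dots,n\}$ with $n\ge\max\{2,F+1\}$. A *schedule* is a sequence of simple digraphs $\mathcal D[t]=\{\mathcal V,\mathcal E[t]\}$, $t\in\mathbb Z_{\ge0}$. If $(j,i)\in\mathcal E[t]$, we say that $i$ *hears* $j$ at time $t$.

The *limit family* of a schedule is the nonempty set of digraphs that occur in it infinitely often. A link is *transient* if it occurs at least once but only finitely often. A schedule is *recurrent* if every digraph in it belongs to the limit family. A recurrent schedule has no transient links, and every schedule is recurrent from some time on. None of these notions bounds the time between occurrences.

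### A. Update Model

Node $i$ holds a value $x_i[t]\in\mathbb R$ and may keep additional memory. At time $t$ it broadcasts a message, receives the messages of the nodes it hears, and computes $x_i[t+1]$. It can tell its in-neighbors apart, but it observes nothing else about $\mathcal D[t]$. All protocols are deterministic and may use the time $t$. A protocol is *value-only* if the message of node $i$ at time $t$ is $x_i[t]$.

### B. Threat Model and Scope of Threats

We use the $F$-total malicious model of [1]. An unknown set $\mathcal A$ of at most $F$ nodes are adversaries. The other nodes form the set $\mathcal N$ of normal nodes, and $N=|\mathcal N|$. An adversary may send any message, but all nodes that hear it at time $t$ receive the same one. As in [1], every link of $\mathcal E[t]$ delivers a message, so a withheld message counts as an absent link.

### C. Resilient Consensus

Let $m[t]$ and $M[t]$ be the smallest and largest normal values at time $t$. A run is *safe* if all normal values stay in $[m[0],M[0]]$.

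**Definition 1.** Let $\varepsilon\ge0$. A protocol achieves **$\varepsilon$-consensus** on a schedule if, for all initial values, all $\mathcal A$ and all adversary behavior, the run is safe, every normal value converges, and the limits differ by at most $\varepsilon$. The case $\varepsilon=0$ is **resilient asymptotic consensus**. If moreover the normal values are eventually constant, the protocol achieves **finite-time consensus**.

## III. CONSENSUS ALGORITHMS

For a finite list, $\operatorname{top}$ denotes its $(F+1)$th largest entry and $\operatorname{bot}$ its $(F+1)$th smallest entry. For lists with at most $F$ entries, set $\operatorname{top}=-\infty$ and $\operatorname{bot}=+\infty$. If at most $F$ entries come from adversaries, then

$$\operatorname{top}\le\max\{\text{normal entries}\},\qquad \operatorname{bot}\ge\min\{\text{normal entries}\},\tag{1}$$

where $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

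Messages below are lists of real numbers in a prescribed form. A *constant message* has all entries equal. Receivers replace a malformed message by the constant message $0$, so we may assume that adversaries send well-formed messages.

### A. Phased ARC-P

In ARC-P with parameter $f$, a node discards the $f$ largest received values that exceed its own, or all such values if there are fewer. It does the same with the smallest values below its own. It then takes a convex combination of its own value and the retained values, with all weights at least a constant $\alpha\in(0,1)$.

Divide time into consecutive finite intervals, called *phases*, that are common to all nodes.

1. During a phase, node $i$ keeps its value fixed and records what it hears.
2. At the end of the phase, it discards every node that showed it two different values. Let $e_i$ be the number of such nodes.
3. It applies ARC-P with parameter $F-e_i$ to the remaining values, one per node.

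With phases of length one, this is ARC-P.

### B. Interval Flooding

A *flood started at time $s$* maintains an interval $I_i[t]=[p_i[t],q_i[t]]$ at each node for $t\ge s$, beginning with $I_i[s]=\{x_i[s]\}$.

1. At time $t$, node $i$ broadcasts $I_i[t]$.
2. For each node $j$ heard in this flood, it records the smallest left endpoint $p_{ij}$ and the largest right endpoint $q_{ij}$ received from $j$ so far.
3. It sets
$$p_i[t+1]=\min\{x_i[s],\operatorname{bot}_j p_{ij}\},\qquad q_i[t+1]=\max\{x_i[s],\operatorname{top}_j q_{ij}\}.$$

Since records only widen and are never deleted, $I_i[t]\subseteq I_i[t+1]$.

### C. The Exact Protocol

The nodes run one flood, started at time $0$, and estimate the largest left endpoint and the smallest right endpoint among the normal nodes.

Fix a nondecreasing unbounded function $g:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$, which may grow arbitrarily slowly, and an enumeration of the rationals. The message of node $i$ at time $t$ consists of $I_i[t]$ and numbers
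$$u_i^h[t],\ v_i^h[t]\in I_i[t],\qquad 0\le h\le g(t).$$
Membership in the interval is part of the prescribed form. After updating the flood, node $i$ proceeds as follows.

1. It permanently marks $j$ as *exposed* if an interval received from $j$ fails to contain the previous interval received from $j$.
2. For each node $j$ that it has ever heard, it takes $u_{ij}^h$ and $v_{ij}^h$ from the latest message of $j$. If that message has no entry with index $h$, it uses $u_{ij}^h=-\infty$ and $v_{ij}^h=+\infty$. If $j$ is exposed, it instead uses $u_{ij}^h=+\infty$ and $v_{ij}^h=-\infty$ for all $h$.
3. With $\Pi$ denoting projection onto $I_i[t+1]$, it sets
$$u_i^h[t+1]=\Pi\big(\operatorname{top}_j u_{ij}^{h+1}\big),\qquad v_i^h[t+1]=\Pi\big(\operatorname{bot}_j v_{ij}^{h+1}\big),\qquad 0\le h\le g(t+1).$$
4. If $u_i^0[t+1]\ge v_i^0[t+1]$, it sets $x_i[t+1]=u_i^0[t+1]$. Otherwise $x_i[t+1]$ is the first rational in the open interval $(u_i^0[t+1],v_i^0[t+1])$.

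A normal node is never exposed. The index $h$ drops by one at each hop, so outdated estimates expire without any timeout.

### D. The $\varepsilon$-Protocol

Let $\varepsilon>0$ and $\delta=\varepsilon/2$. A new flood starts at every time $s$, with intervals $I_i^s[t]=[p_i^s[t],q_i^s[t]]$. The message at time $t$ lists these intervals for all $s\le t$. Let $s_i[t]$ be the largest $s\le t$ such that $s=0$ or $x_i[s]\ne x_i[s-1]$.

1. After updating the floods, node $i$ computes
$$P_i[t]=\min_{s_i[t]\le s\le t}p_i^s[t+1],\qquad Q_i[t]=\max_{s_i[t]\le s\le t}q_i^s[t+1].$$
2. If the open interval $(P_i[t],Q_i[t])$ contains an integer multiple of $\delta$ other than $x_i[t]$, then $x_i[t+1]$ is the smallest such multiple. Otherwise $x_i[t+1]=x_i[t]$.

### E. Value-Only Versions

The last two protocols can be simulated by nodes that show only a value. Let $K_i[t]$ be $I_i[t]$ in the exact protocol, and the convex hull of all $I_i^s[t]$, $s\le t$, in the $\varepsilon$-protocol. This interval grows with $t$ and contains $x_i[0]$ and $x_i[t]$. When it is a single point, the message of node $i$ is the constant message $x_i[0]$.

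For each time $t$ and each nondegenerate interval $J$ with rational endpoints, fix a Cantor set $\Omega_{t,J}\subset J$ so that all these sets are pairwise disjoint. They can be chosen one at a time, since finitely many Cantor sets miss a subinterval of $J$. Fix a bijection from $\Omega_{t,J}$ to the well-formed messages of time $t$, and put $\Omega_t=\bigcup_J\Omega_{t,J}$.

Node $i$ simulates the protocol internally and takes the following value $\tilde x_i[t]$.

- If $K_i[t]$ is a point, then $\tilde x_i[t]=x_i[0]$.
- Otherwise it takes the first $J\subset K_i[t]\setminus\{x_i[0]\}$, in a fixed enumeration, that lies within distance $2^{-t}$ of $x_i[t]$. Then $\tilde x_i[t]$ is the point of $\Omega_{t,J}$ that encodes its message.

A node that receives $y$ from $j$ at time $t$ reads it as follows.

- If $y\notin\Omega_t$, it reads the constant message $y$.
- If $y\in\Omega_t$ and it has earlier received from $j$ a value other than $y$, it decodes $y$.
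- Otherwise it ignores this reception.

## IV. ROBUST NETWORK TOPOLOGIES

### A. Audience Robustness

We first recall the definitions of [1]. For a digraph and a node set $\mathcal S$, let $\mathcal X^r_{\mathcal S}$ be the set of nodes of $\mathcal S$ with at least $r$ in-neighbors outside $\mathcal S$. The digraph is *$(r,s)$-robust* if all disjoint nonempty sets $\mathcal S_1,\mathcal S_2$ satisfy
$$\mathcal X^r_{\mathcal S_1}=\mathcal S_1,\quad\text{or}\quad \mathcal X^r_{\mathcal S_2}=\mathcal S_2,\quad\text{or}\quad |\mathcal X^r_{\mathcal S_1}|+|\mathcal X^r_{\mathcal S_2}|\ge s.$$
It is *$r$-robust* if it is $(r,1)$-robust.

In a time-varying network, it is not enough to know whom each node hears. Take three nodes and $F=1$, and let each node hear both others once in every three steps. If all nodes listen in the same step, ARC-P succeeds. If they listen in turn, a malicious node 3 can show $0$ when node 1 listens and $1$ when node 2 listens. It then has the power to equivocate. The following definition accounts for this.

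For a nonempty family $\mathcal G$ of digraphs on $\mathcal V$, let $\mathcal V_i^{\mathcal G}$ be the set of in-neighbors of $i$ in the union of its members. Nodes $i$ and $j$ *hear $k$ together* if some member of $\mathcal G$ contains both $(k,i)$ and $(k,j)$.

**Definition 2.** An **$F$-split** of $\mathcal G$ consists of pairwise disjoint node sets $A,L,H$, with $|A|\le F$ and $L,H\neq\emptyset$, and subsets $A_i\subseteq A$ for $i\in L\cup H$, such that:

- **(S1)** $|\mathcal V_i^{\mathcal G}\setminus(L\cup A_i)|\le F$ for all $i\in L$, and $|\mathcal V_j^{\mathcal G}\setminus(H\cup A_j)|\le F$ for all $j\in H$;
- **(S2)** no $i\in L$ and $j\in H$ hear a node of $A_i\cap A_j$ together.

The family is **$F$-audience-robust** if it has no $F$-split.

One should think of $L$ and $H$ as a low group and a high group, and of $A_i$ as the adversaries that pretend to agree with $i$.

### B. Relation to Known Conditions

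**Proposition 1.** *Let $\mathcal U$ be the union of the members of $\mathcal G$.*

1. *The family $\{\mathcal D\}$ is $F$-audience-robust if and only if $\mathcal D$ is $(F+1,F+1)$-robust.*
2. *If some member of $\mathcal G$ is $(F+1,F+1)$-robust, or if $\mathcal U$ is $(2F+1)$-robust, then $\mathcal G$ is $F$-audience-robust.*
3. *Suppose that, for every node $k$, some member of $\mathcal G$ contains all links of $\mathcal U$ leaving $k$. Then $\mathcal G$ is $F$-audience-robust if and only if $\mathcal U$ is $(F+1,F+1)$-robust.*
4. *Suppose that no two distinct nodes hear any node together. Then $\mathcal G$ is $F$-audience-robust if and only if, for all $A,L,H$ as in Definition 2, there is $S\in\{L,H\}$ containing a node with at least $F+1$ in-neighbors in $\mathcal U$ outside $S\cup A$.*

*Proof.* (1) Suppose that $\mathcal S_1,\mathcal S_2$ violate $(F+1,F+1)$-robustness, and write $\mathcal X_c=\mathcal X^{F+1}_{\mathcal S_c}$. Put $A=\mathcal X_1\cup\mathcal X_2$, $L=\mathcal S_1\setminus\mathcal X_1$ and $H=\mathcal S_2\setminus\mathcal X_2$. Taking $A_i=\mathcal X_1$ on $L$ and $A_j=\mathcal X_2$ on $H$ gives a split.

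Conversely, take a split and shrink each $A_i$ to consist of in-neighbors of $i$. By (S2), the sets $A_L=\bigcup_{i\in L}A_i$ and $A_H=\bigcup_{j\in H}A_j$ are disjoint. Put $\mathcal S_1=L\cup A_L$ and $\mathcal S_2=H\cup A_H$. By (S1), $\mathcal X_1\subseteq A_L$ and $\mathcal X_2\subseteq A_H$, so all three robustness conditions fail.

(2) A split of $\mathcal G$ is a split of each single member. Also, in a split every node of $L$ or $H$ has at most $2F$ in-neighbors in $\mathcal U$ outside its own set.

(3) The families $\mathcal G$ and $\{\mathcal U\}$ have the same splits.

(4) Condition (S2) is vacuous, so we may take every $A_i=A$. ∎

The condition in part 4 is that of Vaidya, Tseng and Liang [14] for Byzantine nodes, which may send different values to different listeners. Thus the malicious and Byzantine conditions are the two extreme cases of Definition 2.

## V. RESILIENT CONSENSUS RESULTS

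We begin with safety and with the effect of the encoding. Neither depends on the topology.

**Lemma 1.** *On every schedule, the normal intervals of a flood started at time $s$ lie in $[m[s],M[s]]$. The protocols of Sections III-A, III-C and III-D are safe. In phased ARC-P, every retained value lies in the range of the normal values of the current phase.*

*Proof.* The first statement follows from (1) by induction on time. In the exact protocol, $x_i[t]\in I_i[t]$. In the $\varepsilon$-protocol, a new value lies between endpoints from floods that started earlier, so induction gives safety.

In phased ARC-P, only adversaries are discarded in step 2, so at most $F-e_i$ of them remain. A retained value above the normal range would come with $F-e_i$ discarded values at least as large. All $F-e_i+1$ of these would be from adversaries, which is impossible. The lower bound is symmetric. ∎

**Lemma 2.** *In every run of a value-only version, the internal computations form a run of the original protocol, with the same adversary set, on a schedule obtained by deleting at most one occurrence of each link. Moreover, $|\tilde x_i[t]-x_i[t]|\le2^{-t}$ and $\tilde x_i[t]\in[m[0],M[0]]$ for all normal $i$.*

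*Proof.* A reception $y$ at time $t$ is ignored only if $y$ equals the first value received on that link and $y\in\Omega_t$. The sets $\Omega_t$ are disjoint, so this happens at most once per link. A reception that is not ignored yields a message determined by $y$ and $t$. Hence all nodes that accept it read the same message.

Let the sender $j$ be normal. If $K_j[t]$ is a point, then $j$ has only ever shown $x_j[0]$, and the reception is ignored or read as the correct constant message. Otherwise $y\in\Omega_t$, and the reception is ignored or correctly decoded. This proves the first statement. The second follows from $\tilde x_i[t]\in K_i[t]$, the choice of $J$, and Lemma 1. ∎

Deleting finitely many link occurrences does not change the limit family and creates no transient link.

The next lemma is where audience robustness enters. For a given flood, write
$$\lambda[t]=\max_{i\in\mathcal N}p_i[t],\qquad \mu[t]=\min_{i\in\mathcal N}q_i[t].$$
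The sequence $\lambda[t]$ is nonincreasing and $\mu[t]$ is nondecreasing.

**Lemma 3.** *If the limit family $\mathcal G$ is $F$-audience-robust, then every flood satisfies $\lambda[t]\le\mu[t]$ for all large $t$. Transient links are allowed.*

*Proof.* Suppose not. By monotonicity, $\lambda[t]>\mu[t']$ for all times $t,t'$ of the flood. The half-line $U=\bigcup_t[\lambda[t],\infty)$ therefore contains every $\lambda[t]$ and no $\mu[t]$. Define
$$H=\{i\in\mathcal N: p_i[t]\in U\text{ for all }t\},\qquad L=\{j\in\mathcal N:q_j[t]\notin U\text{ for all }t\}.$$
These sets are disjoint. Some node attains $\lambda[t]$ infinitely often, and by monotonicity it belongs to $H$. Likewise $L\ne\emptyset$.

For $i\in H$, let $A_i$ be the set of adversaries from which $i$ receives only intervals contained in $U$. For $j\in L$, let $A_j$ be the set of adversaries from which $j$ receives only intervals disjoint from $U$. Every member of $\mathcal G$ occurs during the flood, and no interval has both properties. Hence (S2) holds.

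Let $i\in H$ and $l\in\mathcal V_i^{\mathcal G}\setminus(H\cup A_i)$. If $l$ is normal, then $p_l[t]\notin U$ for all large $t$, and $i$ hears $l$ infinitely often. If $l$ is an adversary, then $i$ receives from it some interval with left endpoint outside $U$. In both cases $p_{il}\notin U$ from some time on. If there were $F+1$ such nodes $l$, then $p_i[t]$ would leave $U$. This proves (S1) for $H$.

The same argument with right endpoints proves (S1) for $L$. With $A=\mathcal A$ we have an $F$-split, a contradiction. ∎

### A. The Exact Condition

**Theorem 1.** *Consider a schedule with limit family $\mathcal G$ under the $F$-total malicious model.*

*(a) Suppose that the schedule is recurrent and $\mathcal G$ is not $F$-audience-robust. Then no value-only protocol achieves $\varepsilon$-consensus for any $\varepsilon\ge0$, even if it has unlimited memory and is designed for this schedule.*

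*(b) Suppose that the schedule has no transient links and $\mathcal G$ is $F$-audience-robust. Then the exact protocol achieves finite-time consensus, and its value-only version achieves resilient asymptotic consensus.*

*In particular, a recurrent schedule admits a value-only protocol for resilient asymptotic consensus if and only if its limit family is $F$-audience-robust.*

*Proof. (Necessity)* Take an $F$-split, a value-only protocol all of whose runs on this schedule are safe, and numbers $a,b$ with $b-a>\varepsilon$. Let $A$ be the adversary set. Give the nodes of $H$ initial value $b$ and all other normal nodes initial value $a$.

At time $t$, adversary $k$ shows $a$ if it is heard by some $i\in L$ with $k\in A_i$, and it shows $b$ otherwise. Thus each $i\in L$ receives only $a$ from $A_i$. Since every $\mathcal D[t]$ belongs to $\mathcal G$, condition (S2) implies that each $j\in H$ receives only $b$ from $A_j$.

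Suppose that all nodes of $L$ have had value $a$ up to time $t$, and fix $i\in L$. The set $B=\mathcal V_i^{\mathcal G}\setminus(L\cup A_i)$ has at most $F$ nodes. Consider a second run on the same schedule, in which the nodes of $B$ are the adversaries and replay their values from the first run. All other nodes are normal with initial value $a$, and by safety they keep this value.

Node $i$ hears only nodes of $\mathcal V_i^{\mathcal G}$, so its observations through time $t$ are the same in both runs. Hence $x_i[t+1]=a$ in the first run. By induction $L$ stays at $a$. In the same way $H$ stays at $b$.

*(Sufficiency)* Safety is Lemma 1. Let $\lambda=\lim\lambda[t]$ and $\mu=\lim\mu[t]$. Lemma 3 gives $\lambda\le\mu$. We show that for every $t_0$, all large $t$ and all normal $i$,
$$\lambda\le u_i^0[t]\le\lambda[t_0],\qquad \mu[t_0]\le v_i^0[t]\le\mu.\tag{2}$$
Changing all signs exchanges the two statements, so it suffices to treat $u$.

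*Step 1: the upper bound.* Normal nodes are never exposed. By (1), for $t\ge t_0$ and normal $i$,
$$u_i^h[t+1]\le\max\Big\{\lambda[t_0],\ \max_{j\in\mathcal N}u_{ij}^{h+1}\Big\},\tag{3}$$
where $j$ ranges over the normal nodes that $i$ has heard.

Entries with index $h>g(t_0)$ exist only at times after $t_0$. Induction on time in (3) shows that all such entries of normal nodes are at most $\lambda[t_0]$.

Now descend through $h=g(t_0),\dots,0$. Suppose that all normal entries with index $h+1$ are at most $\lambda[t_0]$ from some time on. There are no transient links, so every node that $i$ ever hears is heard again after that time. Eventually, therefore, all stored normal entries $u_{ij}^{h+1}$ are at most $\lambda[t_0]$, and (3) gives the same bound for index $h$.

*Step 2: the lower bound.* Call a normal node $i$ *good* if, for every $h$, we have $u_i^h[t]\ge\lambda$ for all large $t$. The set
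$$H=\{i\in\mathcal N:p_i[t]\ge\lambda\text{ for all }t\}$$
is nonempty, and its nodes are good because $u_i^h[t]\ge p_i[t]$. Let $L$ be the set of normal nodes that are not good, and suppose that $L\ne\emptyset$.

For $i\in H$, let $A_i$ be the set of adversaries from which $i$ receives only intervals contained in $[\lambda,\infty)$. The argument of Lemma 3, with $U=[\lambda,\infty)$, gives (S1) for $H$.

For $j\in L$, let $A_j$ be the set of adversaries $k$ for which there is no $i\in H$ such that $k\in A_i$ and $i,j$ hear $k$ together. Then (S2) holds by construction.

Fix $j\in L$ and $l\in\mathcal V_j^{\mathcal G}\setminus(L\cup A_j)$. We claim that, for every $h$, the stored entry $u_{jl}^h$ is at least $\lambda$ from some time on. There are three cases.

- If $l$ is normal, it is good and $j$ hears it infinitely often, so the claim holds.
- If $l$ is an adversary that $j$ exposes, the entry is eventually $+\infty$.
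- Let $l$ be an adversary that $j$ never exposes. Since $l\notin A_j$, node $j$ hears $l$ infinitely often at the same time as some $i\in H$ with $l\in A_i$. At those times the interval of $l$ lies in $[\lambda,\infty)$. The intervals that $j$ receives from $l$ are nested and increasing, so *all* of them lie in $[\lambda,\infty)$. The entries of a message lie in its interval, and all late messages contain index $h$. The claim follows.

If there were $F+1$ such nodes $l$, then for every $h$ we would eventually have $\operatorname{top}_l u_{jl}^{h+1}\ge\lambda$. By Lemma 3, also $q_j[t]\ge\lambda$ for large $t$. The projection in step 3 of the protocol would then be at least $\lambda$, and $j$ would be good.

Hence (S1) holds for $L$ as well, and we have an $F$-split. This contradiction shows that all normal nodes are good, which completes the proof of (2).

*Step 3: agreement.* Suppose that $\lambda<\mu$, and let $r$ be the first rational in $(\lambda,\mu)$. Choose $t_0$ with $\lambda[t_0]<r<\mu[t_0]$. By (2), for large $t$ the interval $(u_i^0[t],v_i^0[t])$ contains $r$ and lies in $(\lambda,\mu)$. Thus $x_i[t]=r$ for all normal $i$.

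Suppose instead that $\lambda=\mu$. Lemma 3 gives a time $t_0$ with $\lambda\le\lambda[t_0]\le\mu[t_0]\le\mu$, so these four numbers are equal. By (2), $x_i[t]=\lambda$ for all normal $i$ and all large $t$.

The statement about the value-only version follows from Lemma 2. ∎

For a fixed digraph, Theorem 1 and Proposition 1 show that $(F+1,F+1)$-robustness is the exact condition for all value-only protocols, not only for ARC-P. For a schedule that is not recurrent, part (a) applies to protocols started at any sufficiently late time.

Longer messages do not weaken the condition for protocols that are as local as ours. Call a protocol *anonymous* if all nodes run the same program, independent of the network, and distinguish their in-neighbors only by private labels. Call it *locally safe* if it is safe in every network, of any size, in which each normal node hears at most $F$ adversaries over the whole run. The protocols of Sections III-C and III-D have both properties, since Lemma 1 uses only this local bound.

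**Proposition 2.** *Theorem 1(a) also holds for anonymous, locally safe protocols with arbitrary messages.*

*Proof.* Use the run in the proof of Theorem 1(a), with one change. Instead of showing $a$ or $b$, an adversary sends the time-$t$ message of a node that started with that value and has never heard anyone.

Build a second network from $L$ and its internal links. For each $i\in L$ and $l\in\mathcal V_i^{\mathcal G}\setminus L$, add a copy of $l$ that hears no one. This copy is heard only by $i$, at the same times and under the same label as $l$. If $l\in A_i$, the copy is normal with initial value $a$. Otherwise it is an adversary that replays the messages of $l$.

By (S1), each normal node hears at most $F$ adversaries, so all normal nodes stay at $a$. By induction on time, the nodes of $L$ have the same observations in both networks. Hence $L$ stays at $a$ in the original run. Similarly $H$ stays at $b$. ∎

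### B. Arbitrary Schedules

We now allow transient links. A node then cannot tell a neighbor that has left from one that is slow to return.

**Theorem 2.** *Let $\varepsilon>0$, and consider any schedule whose limit family is $F$-audience-robust. Under the $F$-total malicious model, the $\varepsilon$-protocol and its value-only version achieve $\varepsilon$-consensus. In the $\varepsilon$-protocol itself, each normal value changes only finitely often.*

*Proof.* Every normal value is an initial value or a multiple of $\delta$ in $[m[0],M[0]]$, so only finitely many values occur. Let $m^*$ and $M^*$ be the smallest and largest values held by normal nodes at infinitely many times. There is a time $T$ from which all normal values lie in $[m^*,M^*]$.

A normal node $k$ that changes its value infinitely often eventually has $s_k[t]\ge T$. By Lemma 1, all its later moves are to multiples of $\delta$ in the *open* interval $(m^*,M^*)$. Consequently some normal node $i$ is eventually constant at $M^*$, and some normal node $j$ is eventually constant at $m^*$.

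Choose $s$ after the last changes of $i$ and $j$. Lemma 3, applied to the flood started at $s$, gives a time $t\ge s$ with
$$P_i[t]\le p_i^s[t+1]\le q_j^s[t+1]\le Q_j[t].$$
Also $Q_i[t]\ge M^*$ and $P_j[t]\le m^*$.

Let $\gamma\in(m^*,M^*)$ be a multiple of $\delta$. Since $i$ does not move, $\gamma\le P_i[t]$. Since $j$ does not move, $\gamma\ge Q_j[t]$. Hence $\gamma=P_i[t]$.

Thus $(m^*,M^*)$ contains at most one multiple of $\delta$. It follows that $M^*-m^*\le2\delta=\varepsilon$, and that no node moves infinitely often. Lemmas 1 and 2 give the remaining statements. ∎

Every positive tolerance is therefore achievable. The next result shows that tolerance zero is not.

**Theorem 3.** *Let $F\ge0$ and $n=6F+6$. For every deterministic protocol, there is a schedule in which an $(F+1,F+1)$-robust digraph occurs infinitely often and on which the protocol fails to achieve resilient asymptotic consensus. The failure occurs without adversaries. The protocol may use arbitrary messages, unlimited memory, unique identifiers and the value of $n$.*

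*Proof.* Partition the nodes into groups $W_0,W_1,Z$ of size $2F+2$. For $c\in\{0,1\}$, write $\bar c=1-c$ and define:

- $\mathcal O$: the three groups are complete, with no links between groups;
- $\mathcal P_c$: the digraph $\mathcal O$ with all links from $W_c$ to $W_{\bar c}$ added;
- $\mathcal B_c$: the digraph $\mathcal P_c$ with all links from $W_c$ to $Z$ added;
- $\mathcal C_c$: the digraph $\mathcal P_c$ with all links from $Z$ to $W_c$ added.

A complete digraph on $2F+2$ nodes is $(F+1,F+1)$-robust, since the smaller of two disjoint sets has at most $F+1$ nodes. By [1, Theorem 2], adding a node with at least $r+s-1$ in-neighbors preserves $(r,s)$-robustness. Adding links also preserves it. Hence $\mathcal B_c$ and $\mathcal C_c$ are $(F+1,F+1)$-robust.

Call a schedule *admissible* if one of these four robust digraphs occurs in it infinitely often. Suppose that a protocol succeeds on all admissible schedules when there are no adversaries. Give $W_0\cup W_1$ initial value $1$ and $Z$ initial value $0$, and fix a node $r_c\in W_c$ for each $c$.

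For a finite sequence $\omega$ of digraphs, let $\ell_c(\omega)$ be the limit of $x_{r_c}$ under $\omega\mathcal O\mathcal O\cdots$. This limit exists, because $W_c$ has the same observations under the admissible schedule $\omega\mathcal B_c\mathcal B_c\cdots$. For the empty sequence, $\ell_0=1$ by safety, since $W_0$ cannot distinguish the run from one in which all initial values are $1$.

*Step 1: locking the other group.* We claim that for all $\omega$, $c$ and $\eta>0$ there is a finite sequence $\pi$ over $\{\mathcal O,\mathcal B_c\}$ with the following property. For every finite, possibly empty, sequence $\rho$ over $\{\mathcal O,\mathcal B_c\}$,
$$|x_{r_{\bar c}}-\ell_c(\omega)|\le\eta\quad\text{at the end of }\omega\pi\rho.\tag{4}$$
Otherwise every $\pi$ has an extension that violates (4). We can then build an admissible schedule $\omega\rho_1\mathcal B_c\rho_2\mathcal B_c\cdots$ in which the inequality fails after each $\rho_k$. In this schedule $W_c$ hears only itself after $\omega$, so $x_{r_c}\to\ell_c(\omega)$. This contradicts consensus.

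*Step 2: inserting one robust step.* Obtain $\pi'$ from $\pi$ by replacing each $\mathcal B_c$ with $\mathcal P_c$, and put $\omega'=\omega\pi'\mathcal C_c$.

No link leaves $Z$ during $\pi$ or $\pi'$. Hence $W_0\cup W_1$ is in the same state after $\omega\pi$ as after $\omega\pi'$. In the next step, $W_{\bar c}$ receives the same messages under $\mathcal B_c$ as under $\mathcal C_c$. Under $\mathcal O$ it then hears only itself. Therefore $\ell_{\bar c}(\omega')=\ell_{\bar c}(\omega\pi\mathcal B_c)$.

Applying (4) with $\rho=\mathcal B_c\mathcal O\cdots\mathcal O$, and with $\rho$ empty, gives
$$\ell_{\bar c}(\omega')\ge\ell_c(\omega)-\eta,\qquad x_{r_{\bar c}}\ge\ell_c(\omega)-\eta\ \text{ at the end of }\omega\pi'.\tag{5}$$

*Step 3: iteration.* Start with $\omega_0$ empty. Obtain $\omega_{k+1}$ from $\omega_k$ by Steps 1 and 2, with $c=k\bmod2$ and $\eta=2^{-k-2}$. The resulting infinite schedule contains $\mathcal C_0$ infinitely often, so it is admissible.

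The tolerances sum to $1/2$. By (5), at infinitely many times $r_0$ or $r_1$ has value at least $1/2$. However, no link ever enters $Z$ from another group. The nodes of $Z$ cannot distinguish this run from the one with all initial values $0$, so by safety they stay at $0$. This contradicts consensus. ∎

By Proposition 1, these schedules have $F$-audience-robust limit families. Thus Theorem 1(b) becomes false, for every protocol, if transient links are allowed. Likewise, no change of algorithm can simply remove the bounded-gap hypothesis of [2].

### C. Known Phases

When some timing information is available, transient links do no harm and no encoding is needed. Call a phase *robust* if the digraphs occurring in it form an $F$-audience-robust family.

**Theorem 4.** *Under the $F$-total malicious model, phased ARC-P multiplies $M-m$ by at most $1-\alpha^{N-1}/2$ over any $N-1$ consecutive robust phases. If all but finitely many phases are robust, it achieves resilient asymptotic consensus.*

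*Proof.* We adapt the counting argument of [1]. Let $m<M$ be the extreme normal values before the first of these phases, and put $\eta_r=\alpha^r(M-m)/2$. After $r$ phases, define the disjoint sets
$$H_r=\{i\in\mathcal N:x_i>M-\eta_r\},\qquad L_r=\{j\in\mathcal N:x_j<m+\eta_r\}.$$
By Lemma 1, all retained values lie in $[m,M]$. A node that uses a value at most $M-\eta_r$, possibly its own, ends the next phase at or below $M-\eta_{r+1}$. Hence $H_{r+1}\subseteq H_r$, and similarly $L_{r+1}\subseteq L_r$.

Suppose that both sets are nonempty. For $i\in H_r$, let $A_i$ be the adversaries that show $i$ only values above $M-\eta_r$ during the next phase. For $j\in L_r$, let $A_j$ be those that show $j$ only values below $m+\eta_r$. Condition (S2) holds for the family of that phase, so (S1) fails, say at $i\in H_r$.

Then at least $F+1$ nodes show $i$ a value at most $M-\eta_r$. At least $F+1-e_i$ of them survive step 2, and step 3 discards at most $F-e_i$ of their values. Hence $i\notin H_{r+1}$.

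Thus $|H_r|+|L_r|$ decreases while both sets are nonempty. After $N-1$ phases one of them is empty, and the range has shrunk by at least $\eta_{N-1}$. The last statement follows because $M[t]$ and $m[t]$ are monotone. ∎

If every window of some fixed length carries an $F$-audience-robust family, the nodes need not know that length. Any choice of phases whose lengths tend to infinity satisfies Theorem 4.

## VI. EXAMPLE

Let $F\ge1$ and $n\ge2F+1$. We compare two families whose union is the complete digraph.

In the first family, the nodes *speak in turn*: each member consists of all links leaving one node. The complete digraph on $n\ge2F+1$ nodes is $(F+1,F+1)$-robust, so this family is $F$-audience-robust by Proposition 1(3). Theorem 1 gives consensus for every order of speakers in which each node speaks infinitely often. ARC-P never moves, since a node hears at most one value at a time. A $(2F+1)$-robust union would require $n\ge4F+1$, as one sees by dividing the nodes into two nearly equal sets.

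For a concrete run, take $n=3$, $F=1$, a cyclic order, phases of length three and equal weights. Let $x_1=0$ and $x_2=1$, and let the malicious node 3 show $y$. After one phase, $(x_1,x_2)$ equals
$$(0,\tfrac12)\ \text{ if }y\le0,\qquad \big(\tfrac y2,\tfrac{1+y}2\big)\ \text{ if }0<y<1,\qquad (\tfrac12,1)\ \text{ if }y\ge1.$$
The gap is halved in every case.

In the second family, the nodes *listen in turn*: each member consists of all links entering one node. Now Proposition 1(4) applies. A split requires $|L|,|H|\ge n-|A|-F$, and hence $n\le3F$. Conversely, if $n\le3F$, take $|A|=F$ and divide the remaining nodes into two nonempty sets of size at most $F$. This is a split.

The exact threshold for value-only protocols is therefore $2F+1$ nodes when they speak in turn and $3F+1$ when they listen in turn. Under a cyclic order, both schedules use every link exactly once per period.

## VII. DISCUSSION

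The condition of [1] is the one-digraph case of a condition that governs all deterministic value-only protocols on recurrent schedules. Long outages do not change this condition. Links that disappear forever have a different effect: a protocol that does not know the schedule can still meet any prescribed tolerance, but it cannot guarantee convergence to a common value. Table I places the results among earlier work.

**Table I.** Leaderless consensus in discrete time with at most $F$ malicious nodes.

| Work | Schedule | Condition | Conclusion |
|---|---|---|---|
| [1] | Fixed | $(F+1,F+1)$-robust | Exact condition for ARC-P |
| [2] | Bounded gaps | $(F+1,F+1)$-robust at those times | Sufficient |
| [3] | Known window | $(2F+1)$-robust union | Sufficient |
| [4] | Time-varying | Joint robustness | Given as exact for W-MSR |
| Theorem 1 | Recurrent, gaps unbounded | Audience-robust | Exact for all value-only protocols |
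| Theorem 2 | Arbitrary | Audience-robust limit family | Sufficient for every $\varepsilon>0$ |
| Theorem 3 | Arbitrary | Robust infinitely often | No single protocol attains $\varepsilon=0$ |

The results have several limits. We have not treated randomized protocols or the continuous-time part of [1]. Theorems 1 and 2 give no convergence time, their vector messages grow with time, and the nodes do not learn when agreement has occurred. The encoding of Section III-E settles what is possible in the value-only model, but it is not a practical scheme. Phased ARC-P is the practical option when timing information exists.

Finally, necessity is proved for value-only protocols and for anonymous, locally safe ones. Protocols that relay identified messages using nonlocal knowledge of the topology can succeed on less robust networks [11], [15].
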